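# Adaptive Spiking Sparse Recovery Can Converge to Fully Dense Saddles on Open Sets of Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive spiking sparse recovery (A-SSR) is an integrate-and-fire network for least squares with a concave sparsity penalty. Its published guarantee is convergence to a critical point. This paper shows that the guarantee cannot be strengthened to generic avoidance of strict saddles. For $M\ge5$ measurements and $N$ neurons, with $N-M$ positive and even, we construct a nonempty open set of dictionaries and stimuli on which the network, started from rest and modeled without a refractory period, converges to a nondegenerate saddle of index $N-M$. All $N$ coefficients of the limit are positive, and it *maximizes* the penalty among non-negative vectors with the same measurements. For the exponential, logarithmic and arctangent penalties, this occurs with large stimuli at every synaptic time constant and every admissible regularization weight, and the objective can exceed its minimum by a factor of nearly $N/M$. For every other admissible penalty, it occurs with sufficiently slow synapses and small weight. The dictionaries are nearly rank deficient, but they can be entrywise positive or have arbitrarily small coherence. The spike timing of a single pair of neurons stabilizes all the descent directions.**

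***Index Terms*—Sparse recovery, spiking neural network, strict saddle, averaging.**

## I. Introduction

Sparse recovery can be performed by recurrent networks whose equilibria solve a regularized least-squares problem. The locally competitive algorithm (LCA) [2] is the standard analog example. Shapero et al. developed an integrate-and-fire version for the $\ell_1$ penalty [3]. Tang et al. proved its convergence for non-negative dictionaries, assuming a unique solution and a condition on inter-spike intervals [4]. Chou et al. obtained convergence rates for a related network with instantaneous synapses [5].

Zhang, Yu, Zheng and Eldar extended the spiking network to concave penalties [1]. Their convergence theorem for this network, A-SSR, asserts that the firing rates tend to a critical point of the objective. Du et al. later treated more general neuron models and penalties [6]. Neither analysis distinguishes minimizers from saddles. The distinction matters, because a local minimizer has at most as many nonzero entries as there are measurements, whereas a critical point can be fully dense.

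There is good reason to expect that saddles are harmless. Randomly initialized first-order methods avoid strict saddles [7]. In symmetric threshold-linear networks, a set of neurons with an unstable interaction matrix cannot be stably coactive [8]. In the stochastic inhibitory networks of Fricker et al., instability silences some of the neurons [9]. The counterexamples we know in optimization rely on a special step size [10] or on noise that vanishes at the critical point [11]. One would therefore expect A-SSR to avoid strict saddles for almost every dictionary and stimulus. A counterexample must overcome three difficulties:

- *Genericity.* A symmetry or an exactly phase-locked pattern imposes an equation on the firing rates, which a small change of the stimulus destroys.
- *Many unstable directions.* With $M$ measurements and $N$ neurons, a fully dense critical point has at least $N-M$ directions of negative curvature.
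- *Fixed initialization.* The network starts from rest, so it cannot simply be placed near the saddle.

This paper overcomes all three when $M\ge5$ and $N-M$ is positive and even. For the three penalties used in [1], no admissible choice of the algorithm's parameters prevents convergence to a fully dense saddle on an open set of data. For general admissible penalties, the same holds with slow synapses and a small regularization weight. To our knowledge, convergence of a spiking optimization network to strict saddles on an open set of problem instances has not been shown before.

The proof draws on three established ideas. Slow synapses permit phase and rate reductions of spiking networks [12], [13]. Oscillations can stabilize unstable systems, as in vibrational control [14], [15]. One scalar feedback can assign all the poles of a controllable system [16]. Here the network generates the oscillation itself, and its weights remain symmetric.

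Section II specifies the model. Section III states the result, and Section IV compares it with the analog LCA and describes its limits. Appendix A contains the proof.

## II. Preliminary of A-SSR

### A. Objective and Penalties

A *dictionary* is a matrix $\Phi\in\mathbb R^{M\times N}$ with unit-norm columns. For a stimulus $s\in\mathbb R^M$ and a weight $\lambda>0$, the problem is

$$\min_{a\ge0}\ E(a)=\tfrac12\|s-\Phi a\|^2+\lambda\sum_{i=1}^N g(a_i).\tag{1}$$

We call $(g,\lambda)$ *admissible* if it obeys the three rules of [1]:

1. $g$ is non-negative and subanalytic on $[0,\infty)$.
2. $g'$ is continuous and non-negative on $[0,\infty)$.
3. $g''$ exists and $-1/\lambda<g''<0$ on $(0,\infty)$.

The three *standard penalties* of [1] are $1-e^{-\beta x}$, $\log(x+\beta)$ and $\arctan(x/\beta)$, with $\beta>0$. The following facts are elementary.

**Proposition 1:** Every local minimizer of (1) has at most $M$ nonzero entries. If $a^*$ has positive entries and $\nabla E(a^*)=0$, then $a^*$ is the unique maximizer of $\sum_i g(a_i)$ on $\{a\ge0:\Phi a=\Phi a^*\}$.

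*Proof:* A support of size greater than $M$ carries a nonzero vector of $\ker\Phi$, along which $E$ is strictly concave. For the second claim, the penalty is strictly concave, and its gradient at $a^*$ is $\Phi^T(s-\Phi a^*)/\lambda$, which is orthogonal to $\ker\Phi$. □

### B. The Spiking Network

Put $G=\Phi^T\Phi$, $\Omega=G-I$ and $b=\Phi^Ts$. Let $n_i(t)$ count the spikes of neuron $i$ in $(0,t]$, and let $\tau>0$ be the synaptic time constant. With scalar functions acting entrywise, equations (15a)–(15e) of [1] read

$$\begin{aligned}
h(t)&=\frac1\tau\int_{(0,t]}e^{-(t-t')/\tau}\,dn(t'),\qquad a(t)=\frac{n(t)}t,\\
\nu(t)&=\int_0^t\big(b-\Omega h(t')\big)\,dt'-t\lambda g'\big(a(t)\big)-n(t).
\end{aligned}\tag{2}$$

Neuron $i$ fires when its potential $\nu_i$ reaches $1$. The network starts from rest, with $n=h=\nu=0$, and its output is the firing rate $a(t)$.

By the mean value theorem, a spike takes $\nu_i$ to a value of $-\lambda g''$, which lies in $(0,1)$. The other potentials do not jump, so simultaneous spikes cause no ambiguity. The solution is unique and continues as long as the spike counts are finite.

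As in the cited equations, there is no refractory period. The model in [1] also places a floor at zero under each potential. On our trajectories the potentials increase between spikes, so the floor never acts. We do not use the convergence theorem of [1].

## III. A-SSR With Dense Limits

### A. Choice of Dictionaries

Let $M\ge5$, and let $N-M$ be positive and even. We call a dictionary $\Phi_0$ a *seed* if

$$\operatorname{rank}\Phi_0\le M-3,\qquad \Phi_0^T\Phi_0\mathbf 1=\Lambda\mathbf 1\quad\text{for some }\Lambda>0.$$

The second condition gives every neuron the same total synaptic weight. Our examples lie arbitrarily close to any seed.

*Example 1:* Let all columns equal one unit vector with positive entries. Then $\Lambda=N$, and every nearby dictionary is entrywise positive, so its network is purely inhibitory. This allows $M=5$ with any odd $N\ge7$.

*Example 2:* For a prime $p\ge3$, take DeVore's $p^2\times p^3$ matrix [17], whose columns are the normalized indicators of the graphs of polynomials of degree at most two over $\mathbb F_p$. Its row sums are constant, as are its column sums, and its coherence is at most $2/p$. Appending four zero rows gives a seed. As $p$ grows, the coherence tends to zero and $N/M$ tends to infinity.

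### B. Convergence to a Dense Saddle

**Theorem 1:** Let $\Phi_0$ be a seed, and let $\mathcal V$ be a neighborhood of $\Phi_0$ among $M\times N$ dictionaries. Let $(g,\lambda)$ be admissible, and assume one of the following:

- **(A)** $g$ is a standard penalty, and $\tau>0$ is arbitrary.
- **(B)** $\lambda\le\tau^{-2}$ and $\tau\ge\tau_0$, where $\tau_0$ is a sufficiently large constant depending on $g$, $\Phi_0$ and $\mathcal V$.

Then there is a nonempty open set $\mathcal U\subset\mathcal V\times\mathbb R^M$ such that, for every $(\Phi,s)\in\mathcal U$, the solution of (2) exists for all time and satisfies $a(t)=a^*+O(1/t)$. The limit has the following properties.

1. All $N$ entries of $a^*$ are positive and $\nabla E(a^*)=0$. The Hessian $\nabla^2E(a^*)$ has $M$ positive and $N-M$ negative eigenvalues.
2. The vector $a^*$ is the unique maximizer of $\sum_i g(a_i)$ on $\{a\ge0:\Phi a=\Phi a^*\}$.
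3. In case (A), for any prescribed $C<N/M$, the set $\mathcal U$ can be chosen so that $E(a^*)\ge C\inf_{a\ge0}E(a)$.

*Proof:* The proof is given in Appendix A. □

For the standard penalties, Theorem 1 excludes three improvements of the critical-point guarantee, even if a null set of data is discarded:

- *Local optimality.* The limit need not satisfy the second-order necessary condition.
- *Sparsity.* The trivial bound $\|a^*\|_0\le N$ is attained, with five measurements and arbitrarily large $N$.
- *Approximation.* No constant factor bounds the ratio of the final objective to the optimum. By Example 2, small coherence does not restore such a bound.

### C. Outline of the Mechanism

Suppose that all neurons fire many times per synaptic time constant. Each potential is then close to a sawtooth with mean $1/2$. If neurons 1 and 2 have almost equal rates, their spikes shift both mean potentials by an amount that depends on their phase difference $\varphi$.

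Let $P$ be the orthogonal projector onto $\ker\Phi$, and let $x$ be the component in $\ker\Phi$ of the accumulated deviation from the saddle. On a slow time scale we obtain

$$x'\approx\theta+uB(\varphi),\qquad \varphi'\approx\omega+m^Tx',\qquad \theta'\approx\delta Kx'.\tag{3}$$

Here $B$ is periodic, $\omega$ is the detuning of the pair, $\delta$ is small, and the positive definite operator $K$ represents the negative curvature. Without the term $uB(\varphi)$, the variable $\theta$ grows in every direction.

The phase responds along $m=P(e_1-e_2)$, but the timing force acts along $u\propto P(e_1+e_2)$. Averaging over $\varphi$ therefore replaces $K$ by a nonsymmetric rank-one perturbation of $K$. One row of the dictionary suffices to make this perturbed operator stable. The pair never locks, so no exact relation between the rates is required.

## IV. Comparative Analysis

### A. Comparison With the Analog LCA

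The LCA for (1) is $\tau\dot r=b-r-\Omega T(r)$, with output $T(r)$. Here $T$ is the inverse of $a\mapsto a+\lambda g'(a)$, extended by zero. Assume $\lambda\sup|g''|<1$, so that the flow is Lipschitz in both time directions.

At the equilibrium corresponding to $a^*$, put $D=-\lambda\operatorname{diag}g''(a^*)$. The Jacobian is $-\tau^{-1}(G-D)(I-D)^{-1}$, which has $N-M$ positive and $M$ negative eigenvalues. By the stable manifold theorem, only a null set of initial states leads to $a^*$. The attraction in Theorem 1 is thus caused by spiking.

### B. Scope of the Result

Theorem 1 is a worst-case statement. We give no lower bound on the size of $\mathcal U$. Its dictionaries have at least three small singular values, its saddles have weak negative curvature, and in case (A) its stimuli are large. The stimuli are not required to come from very sparse signals. The theorem is therefore consistent with the good performance reported in [1] for Gaussian dictionaries.

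The proof does not cover $M\le4$ or odd $N-M$. It also does not cover variants of (2) with noise, a refractory period, or a different reset or adaptation rule.

## V. Conclusion

For the standard penalties and every admissible parameter choice, A-SSR converges on an open set of data to the vector with the largest penalty among those with the same measurements. Agreement between the equilibria of a spiking network and those of its analog model does not imply agreement about their stability. A general guarantee of sparse output for A-SSR must therefore restrict the data beyond genericity and incoherence, adapt the parameters to the data, or modify the network.

## Appendix A: Proof of Theorem 1

Lemmas 1–3 design a limiting dictionary for which the averaged form of (3) is stable. Lemmas 4 and 5 derive (3) from the spiking equations. Lemma 6 controls the trajectory for all time, after which we construct the open set.

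### A. Rescaling

Measure time in units of $\tau$, multiply the rates and the stimulus by $\tau$, and put $\psi(x)=\tau\lambda g'(x/\tau)$. This function is positive and decreasing. System (2) becomes

$$dh=dn-h\,dt,\qquad \nu(t)=\int_0^t(b-\Omega h)\,dt'-t\psi(n/t)-n.\tag{4}$$

A positive critical point satisfies $b=Ga^*+\psi(a^*)$, and its Hessian is $G+\operatorname{diag}\psi'(a^*)$.

We work along a sequence $R\to\infty$, on which $\psi$ may depend, and write $\epsilon=1/R$. We need two properties, with either $\ell=1$ throughout or $\ell=R$ throughout.

- **(S1)** $\psi(0)=O(1)$, and $\sup_{x\ge CR}|\psi'(x)|=O(\epsilon^2)$ for each fixed $C>0$.
- **(S2)** On a compact interval $J\subset[-\frac12,\frac12]$ with $0$ in its interior, $\psi(R+\ell y)/\psi(R)$ converges in $C^1$ to an analytic function $F(y)$ with $F>0$, $F'<0$ and $F''\not\equiv0$.

In case (A), $\psi$ is fixed and (S1) is immediate. Property (S2) holds with $\ell=1$ and $F=e^{-\beta y/\tau}$ for the exponential penalty. It holds with $\ell=R$ and $F=(1+y)^{-1}$ or $F=(1+y)^{-2}$ for the logarithmic and arctangent penalties, respectively.

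In case (B), take any sequence of admissible parameters with $\tau\to\infty$ and $\lambda\le\tau^{-2}$. A subanalytic function of one variable is analytic off a countable closed set. Since $g'\ge0$ and $g''<0$, the function $g''$ is not constant, so by Darboux's theorem it takes uncountably many values. Hence $g$ is analytic near some $a_0>0$ with $g'''(a_0)\ne0$. Both properties hold with $R=\ell=\tau a_0$ and $F(y)=g'(a_0+a_0y)/g'(a_0)$.

Put $A(y)=1$ if $\ell=1$, and $A(y)=1+y$ if $\ell=R$. Thus $\epsilon(R+\ell y)\to A(y)$. Also put $\kappa=\psi(R)/\ell$. Since $\psi'(R)=\kappa(F'(0)+o(1))$, we have $\kappa=O(\epsilon^2)$.

### B. Design of the Limiting Dictionary

Rotating $\mathbb R^M$ changes neither the network nor $E$. We may therefore assume that $\Phi_0$ consists of an $(M-3)\times N$ dictionary $\Psi_0$ above three zero rows.

Consider pairs $(\Psi,y)$, where $\Psi$ is an $(M-3)\times N$ dictionary and $y\in(\operatorname{int}J)^N$ has $y_1=y_2$. Let $X$ be $\Psi$ with the three rows $A(y)^T$, $F(y)^T$ and $(e_1-e_2)^T$ appended. Let $P_X$ project orthogonally onto $\ker X$, and define

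$$K_X=P_X\operatorname{diag}(-F'(y))\big|_{\ker X},\qquad u_X=P_X(e_1+e_2).$$

A vector is *cyclic* for an operator if its iterates span the space.

**Lemma 1:** For almost every $(\Psi,y)$, the matrix $X$ has rank $M$ and $u_X$ is cyclic for $K_X$.

*Proof:* The pairs form a connected analytic manifold, because $M-3\ge2$. The matrix $\det(XX^T)P_X$ is polynomial in $X$. After clearing denominators in a Gram determinant, the conclusion is therefore equivalent to the nonvanishing of one analytic function. It suffices to find one pair for which it holds.

Choose $\varsigma>0$ so that $F$ extends holomorphically to $|y|<2\varsigma$. For scalar $y$, set

$$\Pi(y)=\sum_{k=0}^{M-4}(y/\varsigma)^{2k},\qquad \Gamma(y)=\frac{\big(1,\,y/\varsigma,\dots,(y/\varsigma)^{M-4}\big)}{\sqrt{\Pi(y)}}.$$

The components of $\Gamma$, together with $A$ and $F$, are $M-1$ linearly independent functions. Indeed, a linear relation gives $Q^2=(c_1A+c_2F)^2\Pi$ for a polynomial $Q$. Since $\Pi$ has simple roots on $|y|=\varsigma$, comparing orders of vanishing shows that both sides are identically zero. Then $c_1=c_2=0$, because $F/A$ is strictly decreasing.

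By analyticity, there is $y_0\in\operatorname{int}J$ at which both $F''$ and the Wronskian of these functions are nonzero. Their span then has a basis of the form

$$(y-y_0)^k+O\big((y-y_0)^{M-1}\big),\qquad 0\le k\le M-2.$$

Let $j=(1,1,2,\dots,N-1)$, put $y_i=y_0+\eta j_i$, and give $\Psi$ the columns $\Gamma(y_i)$. Orthonormalize the sampled monomials $(j_i^k)_i$ to obtain a basis $\pi_0,\dots,\pi_{N-2}$ of $\{x:x_1=x_2\}$. For small $\eta>0$ the matrix $X$ has rank $M$, and as $\eta\to0$,

$$\ker X\to Z:=\operatorname{span}(\pi_{M-1},\dots,\pi_{N-2}).$$

With $Y=\operatorname{diag}(j)$, we also have

$$\operatorname{diag}(-F'(y))=-F'(y_0)I-\eta F''(y_0)\big(Y+O(\eta)\big).$$

Cyclicity is an open condition, and it is unchanged by shifting or rescaling the operator. It remains to show that $P_Ze$ is cyclic for $P_ZY|_Z$, where $e=e_1+e_2$.

We use two standard facts about orthogonal polynomials [18]. First, $Y$ is tridiagonal in the basis $(\pi_k)$, with nonzero entries next to the diagonal. Hence $\pi_{M-1}$ is cyclic for $P_ZY|_Z$. Second, the zeros of the polynomials lie strictly between the extreme nodes, so $\langle e,\pi_{M-2}\rangle\ne0$. Since $Ye=e$,

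$$(P_ZY-I)P_Ze=-\langle e,\pi_{M-2}\rangle\,\langle Y\pi_{M-2},\pi_{M-1}\rangle\,\pi_{M-1}.$$

The right side is a nonzero multiple of a cyclic vector, so $P_Ze$ is cyclic. □

For a dictionary $\bar\Phi$ and a vector $y$, write $\bar G=\bar\Phi^T\bar\Phi$ and $\bar a=A(y)$. Let $\bar P$ project orthogonally onto $\ker\bar\Phi$, and define

$$\begin{gathered}
K=\bar P\operatorname{diag}(-F'(y))\big|_{\ker\bar\Phi},\qquad m=\bar P(e_1-e_2),\\
u=\frac{\bar G_{12}}{\bar a_1}\bar P(e_1+e_2),\qquad q=m^Tu.
\end{gathered}\tag{5}$$

An operator is *Hurwitz* if all its eigenvalues have negative real part.

**Lemma 2:** There are a rank-$M$ dictionary $\bar\Phi$ in the interior of $\mathcal V$ and a vector $y\in(\operatorname{int}J)^N$ with the following properties.

1. We have $y_1=y_2$, and $y_2,\dots,y_N$ are distinct. If $\ell=R$, then $\bar a_i/\bar a_j$ is irrational whenever $y_i\ne y_j$.
2. Two of the last three rows of $\bar\Phi$ are $\sigma A(y)^T$ and $\sigma F(y)^T$, with $\sigma\ne0$. In every column, the first $M-3$ entries are not all zero.
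3. We have $(1+N/\Lambda)\|(\bar G-\Lambda I)\bar a\|<\frac14\min(1,\Lambda)$.
4. We have $q>0$, and $K(I+\gamma um^T/q)$ is Hurwitz on $\ker\bar\Phi$ for some $\gamma>0$.

*Proof:* Choose $(\Psi,y)$ close to $(\Psi_0,0)$ so that the conclusion of Lemma 1 holds, property 1 holds, and $(\Psi^T\Psi)_{12}\ne0$. Each condition excludes only a null set.

The operator $K_X$ is symmetric positive definite, so $K_Xu_X$ is also cyclic. The pole assignment theorem [16] states that if $v$ is cyclic for a real operator $T$, then a suitable real $z$ gives $T+vz^T$ any prescribed real monic characteristic polynomial. Choose $z\in\ker X$ so that every eigenvalue of $K_X(I+u_Xz^T)$ equals $-2\|K_X\|$. Since $N-M$ is even,

$$(1+z^Tu_X)\det K_X=(2\|K_X\|)^{N-M}>\det K_X.$$

Thus $\gamma:=z^Tu_X$ is positive.

Let $\sigma$ be small and have the sign of $(\Psi^T\Psi)_{12}$. Form $\bar\Phi$ by appending to $\Psi$ the rows

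$$\sigma A(y)^T,\qquad \sigma F(y)^T,\qquad \sigma(e_1-e_2-\sigma z)^T,$$

and shrinking the columns of the block $\Psi$ to restore unit norms.

After its last three rows are divided by $\sigma$, this matrix tends to $X$ as $\sigma\to0$. Hence it has rank $M$ and $\bar P\to P_X$. The last row gives $m=\sigma\bar Pz$. Consequently

$$q/\sigma\to\gamma(\Psi^T\Psi)_{12}/\bar a_1,\qquad \gamma um^T/q\to u_Xz^T.$$

This proves property 4 for small $\sigma$. Property 2 holds by construction. Property 3 holds because $(\bar\Phi,\bar a)$ can be made arbitrarily close to $(\Phi_0,\mathbf 1)$. □

Fix these objects, which do not depend on $R$. Let $B$ be the 1-periodic function with

$$B(x)=\tfrac12\big(x-\tfrac12\big)^2-\tfrac1{24}\qquad(0\le x\le1).$$

It is even, Lipschitz and of mean zero, and its Fourier series converges absolutely. For $\zeta>q/24$, let

$$\rho(\zeta)=\left(\int_0^1\frac{dx}{\zeta+qB(x)}\right)^{-1}.$$

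Every solution of $\varphi'=\zeta+qB(\varphi)$ is increasing and advances by $1$ in time $1/\rho(\zeta)$. Its increment over a time $S$ is therefore within $1$ of $S\rho(\zeta)$.

**Lemma 3:** There are $\omega>0$ and $\theta^*\in\ker\bar\Phi$ such that the vector field on $\ker\bar\Phi$ given by

$$f(\theta)=\theta+\frac{\rho(\zeta)-\zeta}{q}\,u,\qquad \zeta=\omega+m^T\theta,\tag{6}$$

is smooth near $\theta^*$, vanishes at $\theta^*$, and has $Kf'(\theta^*)$ Hurwitz.

*Proof:* Differentiation gives

$$\rho'(\zeta)=\frac{\int_0^1(\zeta+qB)^{-2}}{\big(\int_0^1(\zeta+qB)^{-1}\big)^2}.$$

This tends to $1$ as $\zeta\to\infty$. As $\eta=\zeta-q/24$ decreases to $0$, the numerator has order $\eta^{-3/2}$ and the denominator has order $\eta^{-1}$. Hence $\rho'(\zeta^*)=1+\gamma$ for some $\zeta^*$.

Set $\omega=\rho(\zeta^*)$ and $\theta^*=(\zeta^*-\omega)u/q$. Then $\omega+m^T\theta^*=\zeta^*$, $f(\theta^*)=0$ and $f'(\theta^*)=I+\gamma um^T/q$. Lemma 2 completes the proof. □

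### C. Estimates for the Spiking Network

Consider data $(\Phi,s)$ with a positive critical point $a^*$. Let $P$ project orthogonally onto $\ker\Phi$, let $G^+$ be the pseudoinverse of $G$, and put

$$D=-\operatorname{diag}\psi'(a^*),\qquad c=a^*+\tfrac12\mathbf 1,\qquad \theta^{\rm in}=RP\big[D(a^*-G^+c)-c\big].\tag{7}$$

We call a sequence of such data *tuned* if

$$\Phi\to\bar\Phi,\qquad a_i^*=R+\ell y_i+o(1),\qquad R(a_1^*-a_2^*)\to\omega,\qquad \theta^{\rm in}\to\theta^*.\tag{8}$$

Fix a tuned sequence. All asymptotic estimates below refer to $R\to\infty$ and are uniform in time and in the time intervals considered. We write $\Delta_{\mathcal I}$ for the increment over an interval $\mathcal I$.

Since $\bar\Phi$ has full row rank, we have $P\to\bar P$ and $G^+\to\bar G^+$, and the nonzero eigenvalues of $G$ stay bounded away from zero. Moreover,

$$\epsilon a^*\to\bar a,\qquad D/\kappa\to\operatorname{diag}(-F'(y)),\qquad Pc=O(\epsilon).$$

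The last estimate follows from (7) and $\kappa=O(\epsilon^2)$.

Along the solution of (4), define

$$\begin{gathered}
p=n+\nu,\qquad \tilde\nu=\nu-\tfrac12\mathbf 1,\qquad v=Ga^*-\Omega h,\qquad w=t\big[\psi(n/t)-\psi(a^*)\big],\\
\xi=\int_0^th\,dt'-ta^*,\qquad x=P\xi,\qquad \theta=\theta^{\rm in}+RPDx.
\end{gathered}$$

Thus $p_i$ is the unwrapped phase of neuron $i$. Equation (4) gives the exact identities

$$\begin{gathered}
p=\int_0^tv\,dt'-w=ta^*-\Omega\xi-w,\qquad n-ta^*=\xi+h,\\
h=-G\xi-\nu-w,\qquad \dot\xi=-G\xi-c-\tilde\nu-w.
\end{gathered}\tag{9}$$

Let $t^*>0$ be the supremum of the times up to which

$$\|h-(I-e^{-Gt})a^*\|\le R^{1/2},\qquad \|w\|\le R^{-1/2},\qquad \|\theta-\theta^*\|\le1.\tag{10}$$

The bound on $h$ keeps $n$ bounded on bounded intervals, so the solution extends beyond $t^*$ if $t^*$ is finite. Put $t_0=R^{3/2}$.

**Lemma 4:** For large $R$, the potentials lie in $[0,1)$ and increase between spikes on $[0,t^*)$. For every interval $\mathcal I\subset[0,t^*)$,

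$$\Delta_{\mathcal I}x=O\big(\epsilon(1+|\mathcal I|)\big),\qquad \Delta_{\mathcal I}\theta=O\big(\kappa(1+|\mathcal I|)\big).\tag{11}$$

On $[t_0,t^*)$,

$$\begin{gathered}
h=a^*+O(1),\qquad v=a^*+O(1),\qquad n-ta^*=O(\epsilon/\kappa),\\
p=ta^*+x+\Omega G^+c+O(\epsilon),\qquad \dot x=\epsilon\theta-P\tilde\nu+o(\epsilon).
\end{gathered}\tag{12}$$

Finally, if $t^*<\infty$, then $\|\theta(t^*)-\theta^*\|=1$.

*Proof:* **Step 1: Regular firing.** By (10),

$$v=a^*+\Omega e^{-Gt}a^*+O(R^{1/2}).$$

Duhamel's formula and $G\succeq0$ give

$$\|(e^{-Gt}-e^{-\Lambda t}I)a^*\|\le\|(G-\Lambda I)a^*\|/\Lambda.$$

Since $\|\Omega\|\le N$, the vector $a^*+\Omega e^{-Gt}a^*$ differs from $(1+(\Lambda-1)e^{-\Lambda t})a^*$ by at most $(1+N/\Lambda)\|(G-\Lambda I)a^*\|$. Property 3 of Lemma 2 and $\bar a_i\ge\frac12$ now give $v_i=\Theta(R)$.

As $|w_i|\le t\psi(0)$, it follows that $p_i=\Theta(Rt)$. In particular, the first spike of neuron $i$ occurs at a time $O(\epsilon)$. After that spike, $2n_i\ge n_i+1>p_i$. At each of its spikes $n_i<p_i$, and $n_i/t$ decreases between them. Hence $n_i/t=\Theta(R)$ from the first spike onward.

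Before the first spike, $\dot w_i=O(1)$, and the first jump of $w_i$ is $O(\epsilon)$. By (S1), all later jumps are $O(\epsilon^2)$, and between later spikes

$$\dot w_i=\psi(n_i/t)-\psi(a_i^*)-(n_i/t)\psi'(n_i/t)=O(\epsilon).$$

Therefore $\dot\nu_i=v_i-\dot w_i=\Theta(R)$ between spikes. Each reset value is minus the jump of $w_i$, so it is positive and $O(\epsilon)$. The potentials thus lie in $[0,1)$, and the inter-spike intervals are $\Theta(\epsilon)$. Using $dv=-\Omega(dn-h\,dt)$, we obtain the total variation bounds

$$\int_{\mathcal I}|dw_i|=O\big(\epsilon(1+|\mathcal I|)\big),\qquad \int_{\mathcal I}|dv_i|=O(1+R|\mathcal I|).\tag{13}$$

Also, $\nu+w=O(1)$ and $\int_0^\infty\|Ge^{-Gt}\|\,dt=O(1)$. Variation of constants in (9) gives

$$h=(I-e^{-Gt})a^*+O(1).\tag{14}$$

**Step 2: Averaging one phase.** Let $\chi$ be $B'$ or $B$, and let $\hat\chi$ be its periodic primitive of mean zero. The measure $d\hat\chi(p_i)$ differs from $\chi(p_i)v_i\,dt$ by a measure dominated by a constant times $|dw_i|$. Divide by the left limit $v_i(t-)$ and integrate by parts. By (13),

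$$\int_{\mathcal I}\chi(p_i)\,dt=-\int_{\mathcal I}\hat\chi(p_i)\,d(1/v_i)+O(\epsilon+\epsilon^2|\mathcal I|).\tag{15}$$

Now $\tilde\nu_i=B'(p_i)$ almost everywhere, and $|d(1/v_i)|=O(\epsilon^2)|dv_i|$. Hence

$$\left|\int_{\mathcal I}\tilde\nu_i\,dt\right|+\left|\int_{\mathcal I}B(p_i)\,dt\right|=O\big(\epsilon(1+|\mathcal I|)\big).\tag{16}$$

**Step 3: The adaptive term.** By (9),

$$\dot x=-P(c+\tilde\nu+w),\qquad x(0)=0.\tag{17}$$

Together with (10) and (16), this gives $x=O(\epsilon+\epsilon^{1/2}t)$. Furthermore, $\xi-x=-G^+(h+\nu+w)=O(R)$. Thus

$$n-ta^*=x+O(R)=O(R+\epsilon^{1/2}t).$$

For $t\le t_0$ this is $O(R)$, so (S1) gives $w_i=O(\epsilon)$ after the first spike of neuron $i$. Before that spike, the same bound follows from $|w_i|\le t\psi(0)$.

For $t\ge t_0$ we have $n/t-a^*=o(1)$. Hence (S2) gives

$$w=-\big(D+o(\kappa)\big)(n-ta^*).$$

The last bound in (10) implies $PDx=O(\epsilon)$. Taking the inner product with $x$ yields $x=O(\epsilon/\kappa)$. Since $R=O(\epsilon/\kappa)$, we conclude that

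$$n-ta^*=O(\epsilon/\kappa),\qquad w=-D(n-ta^*)+o(\epsilon)=O(\epsilon).\tag{18}$$

Thus $w=O(\epsilon)$ on all of $[0,t^*)$, and (11) follows from (16) and (17).

**Step 4: The end of the transient.** Let $t\ge t_0$. Then $e^{-Gt}a^*=Pa^*+o(1)=O(1)$, because $Pc=O(\epsilon)$. The estimates for $h$ and $v$ in (12) follow from (14). Next,

$$\xi-x=-G^+(I-e^{-Gt})c-\int_0^t(I-P)e^{-G(t-t')}(\tilde\nu+w)(t')\,dt'.$$

The kernel and its derivative decay exponentially, and $\int_{t'}^t(\tilde\nu+w)=O(\epsilon(1+t-t'))$. Integration by parts therefore gives $\xi=x-G^+c+O(\epsilon)$.

Since $\Omega x=-x$, the formula for $p$ follows from (9). We also obtain $n-ta^*=x+a^*-G^+c+O(1)$. Substituting this into (18) and (17), and using (7), gives the formula for $\dot x$.

Finally, (14) and $w=O(\epsilon)$ improve the first two bounds in (10). The jumps of $h$ and $w$, including any at $t^*$, are $O(1)$ and $O(\epsilon)$, respectively. By right continuity, those two bounds persist beyond a finite $t^*$. Since $\theta$ is continuous, the third bound must then hold with equality at $t^*$. □

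Define

$$\varphi=(e_1-e_2)^T(ta^*+x+\Omega G^+c).$$

By (12), $\varphi=p_1-p_2+O(\epsilon)$ on $[t_0,t^*)$.

**Lemma 5:** Fix $S>0$. For every interval $\mathcal I\subset[t_0,t^*)$ of length at most $SR$,

$$\Delta_{\mathcal I}x=\epsilon\int_{\mathcal I}\big(\theta+uB(\varphi)\big)\,dt+o(1).\tag{19}$$

*Proof:* First let $|\mathcal I|=L:=R^{1/2}$. By (12),

$$-d(1/v_i)=\frac{1+O(\epsilon)}{(a_i^*)^2}\,dv_i,\qquad dv_i=-\sum_{j\ne i}\Omega_{ij}(dn_j-h_j\,dt).$$

Insert this into (15) with $\chi=B'$. By (13), the factor $O(\epsilon)$ contributes $O(\epsilon^2L)$. By (12) and (16), $\int_{\mathcal I}B(p_i)h_j\,dt=O(L)$, which also contributes $O(\epsilon^2L)$. Therefore

$$\int_{\mathcal I}\tilde\nu_i\,dt=-\frac1{(a_i^*)^2}\sum_{j\ne i}\Omega_{ij}\int_{\mathcal I}B(p_i)\,dn_j+O(\epsilon).\tag{20}$$

By (11) and (12), $p-ta^*$ varies by $o(1)$ on $\mathcal I$. Neuron $j$ fires $a_j^*L+O(1)$ times there. At these spikes, $p_j=k+o(1)$ for consecutive integers $k$, and so

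$$p_i=k\,a_i^*/a_j^*+C_{ij}+o(1),$$

where $C_{ij}$ does not depend on $k$.

Suppose that $\{i,j\}\ne\{1,2\}$, and fix an integer $l\ne0$. By property 1 of Lemma 2, the distance from $la_i^*/a_j^*$ to $\mathbb Z$ is bounded below by a positive constant if $\ell=R$, and by a positive constant times $\epsilon$ if $\ell=1$. In both cases the geometric sum of $\exp(2\pi\mathrm i\,lk\,a_i^*/a_j^*)$ over $k$ is $O(R)=o(RL)$. Since $B$ has mean zero and an absolutely convergent Fourier series,

$$\int_{\mathcal I}B(p_i)\,dn_j=o(RL),$$

uniformly in $C_{ij}$.

Suppose instead that $\{i,j\}=\{1,2\}$. Since $B$ is even and periodic, $B(p_i)=B(\varphi)+o(1)$ at every spike of neuron $j$. Also, $\varphi$ varies by $o(1)$ on $\mathcal I$. Hence

$$\int_{\mathcal I}B(p_i)\,dn_j=a_j^*\int_{\mathcal I}B(\varphi)\,dt+o(RL).$$

Substituting both cases into (20) gives

$$-P\int_{\mathcal I}\tilde\nu\,dt=\epsilon u\int_{\mathcal I}B(\varphi)\,dt+o(\epsilon L).$$

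With the last formula of (12), this proves (19) with error $o(\epsilon L)$ for intervals of length $L$.

Divide a general interval into at most $SR/L$ such pieces and one shorter piece. The errors on the full pieces sum to $o(1)$. On the shorter piece, both the increment and the integral term in (19) are $O(\epsilon L)=o(1)$. □

### D. Trapping for All Time

**Lemma 6:** Along every tuned sequence, $t^*=\infty$ for all sufficiently large $R$. For each such $R$, we have $n(t)/t=a^*+O(1/t)$ as $t\to\infty$.

*Proof:* By Lemma 3 and Lyapunov's theorem, there are a Euclidean norm $\|\cdot\|_*$ on $\ker\bar\Phi$ and constants $\alpha,r>0$ such that

$$\langle\vartheta-\theta^*,Kf(\vartheta)\rangle_*\le-2\alpha\|\vartheta-\theta^*\|_*^2$$

on the ball $\mathcal B=\{\vartheta:\|\vartheta-\theta^*\|_*\le r\}$. Decrease $r$ so that $f$ is smooth near $\mathcal B$ and $\|\vartheta-\theta^*\|\le\frac12$ on $\mathcal B$. Expanding the square shows that, for all sufficiently small $\eta>0$,

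$$\|\vartheta+\eta Kf(\vartheta)-\theta^*\|_*\le(1-\alpha\eta)r\qquad(\vartheta\in\mathcal B).\tag{21}$$

Fix $S$ so large that $\|Ku\|_*/(qS)<\alpha r$. Put $t_k=t_0+kSR$ and $\theta_k=\bar P\theta(t_k)$. We prove by induction that $t_k<t^*$ and $\theta_k\in\mathcal B$.

Since $\kappa t_0\to0$, (11) gives $\theta=\theta^*+o(1)$ up to time $\min(t_0,t^*)$. The last assertion of Lemma 4 then proves the case $k=0$.

Assume the claim for $k$. Because $\theta\in\ker\Phi$ and $P\to\bar P$, we have $\theta(t_k)=\theta_k+o(1)$. Since $\kappa SR\to0$, (11) gives $\theta=\theta_k+o(1)$ from time $t_k$ to time $\min(t_{k+1},t^*)$. Lemma 4 implies $t_{k+1}<t^*$.

Let $\zeta_k=\omega+m^T\theta_k$. By (8) and Lemma 5, for $t\in[t_k,t_{k+1}]$,

$$\varphi(t)-\varphi(t_k)=\epsilon\int_{t_k}^t\big(\zeta_k+qB(\varphi)\big)\,dt'+o(1).\tag{22}$$

By Grönwall's inequality in the time variable $\epsilon t$, the function $\varphi$ stays within $o(1)$ of a solution of $\varphi'=\zeta_k+qB(\varphi)$. Its total increment is therefore within $1+o(1)$ of $S\rho(\zeta_k)$. Using (22) again, we obtain

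$$\epsilon\int_{t_k}^{t_{k+1}}B(\varphi)\,dt=\frac{S\big(\rho(\zeta_k)-\zeta_k\big)+\varrho_k}{q},\qquad |\varrho_k|\le1+o(1).$$

Lemma 5 and (6) now give

$$x(t_{k+1})-x(t_k)=Sf(\theta_k)+\varrho_ku/q+o(1).$$

Multiply by $R\bar PPD$ and put $\eta=\kappa RS$, which tends to zero. This yields

$$\theta_{k+1}=\theta_k+\eta\left(Kf(\theta_k)+\frac{\varrho_k}{qS}Ku+o(1)\right).$$

For large $R$, the sum of the last two terms in parentheses has $\|\cdot\|_*$-norm at most $\alpha r$. Thus (21) gives $\theta_{k+1}\in\mathcal B$.

All estimates are uniform in $k$, so one threshold for $R$ serves the whole induction. Hence $t^*=\infty$. For each fixed large $R$, (12) shows that $n-ta^*$ is bounded in time. □

### E. Construction of the Open Set

*A tuned sequence exists.* Set $a_i^*=R+\ell y_i$ for $i\ge2$ and $a_1^*=a_2^*+\epsilon\omega$. These rates determine $D$ and $c$. The vector

$$d=\epsilon^{-2}D(I-\bar G^+)\bar a-\theta^*$$

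is bounded. Obtain $\Phi$ from $\bar\Phi$ by replacing the rows $\sigma A(y)^T$ and $\sigma F(y)^T$ with

$$\sigma\epsilon(c-\epsilon d)^T\qquad\text{and}\qquad \sigma\psi(a^*)^T/\psi(R),$$

and rescaling the first $M-3$ entries of each column to restore unit norms. Then $\Phi\to\bar\Phi$.

The vector $\psi(a^*)$ lies in the row space of $\Phi$, so some $s$ satisfies $\Phi^Ts=Ga^*+\psi(a^*)$. Thus $a^*$ is a critical point. The other new row gives $Pc=\epsilon Pd$. Therefore

$$\theta^{\rm in}=P\big[\epsilon^{-2}D(\epsilon a^*-G^+\epsilon c)-d\big]=P\theta^*+o(1)\to\theta^*,$$

and (8) holds.

*The critical point is a nondegenerate saddle.* Along any tuned sequence, $D\succ0$ and $D\to0$. Hence $G-D$ is negative definite on $\ker\Phi$ and, for large $R$, positive definite on the row space of $\Phi$. These spaces have dimensions $N-M$ and $M$. This proves assertion 1 of Theorem 1, and Proposition 1 gives assertion 2.

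*The objective is large in case (A).* Consider any tuned sequence, and return to the original units for this paragraph. A vertex $a'$ of $\{a\ge0:\Phi a=\Phi a^*\}$ has at most $M$ nonzero entries. One row of $\Phi$ tends to $\sigma A(y)^T$, whose entries are nonzero and of one sign. Hence $a_i'\le C_1R$ for a constant $C_1$, while $a_i^*\ge C_2R$ for a constant $C_2>0$.

The common residual $s-\Phi a^*=\lambda(\Phi\Phi^T)^{-1}\Phi g'(a^*)$ tends to zero. For each standard penalty it follows that

$$\frac{E(a^*)}{E(a')}\ge\frac{Ng(C_2R)}{Mg(C_1R)+Ng(0)+o(1)}\longrightarrow\frac NM.$$

This proves assertion 3 for large $R$.

*The conclusions hold on an open set.* Fix a large $R$ in the tuned sequence constructed above. Since the Hessian is nonsingular, the implicit function theorem continues $a^*$ as a continuous function of $(\Phi,s)$. Since $\Phi$ has full row rank, $\theta^{\rm in}$ is continuous as well.

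Choose an open neighborhood $\mathcal U_R\subset\mathcal V\times\mathbb R^M$ of the constructed data on which $\Phi$, $a^*$ and $\theta^{\rm in}$ each change by less than $R^{-2}$. Every selection of one point from each $\mathcal U_R$ then satisfies (8).

Suppose that infinitely many of the sets $\mathcal U_R$ contained a point at which a conclusion of Theorem 1 fails. These points would form a tuned sequence, contradicting Lemma 6 or the preceding paragraphs. Hence $\mathcal U=\mathcal U_R$ works for all sufficiently large $R$, which proves case (A).

In case (B), the argument applies to every admissible sequence with $\tau\to\infty$ and $\lambda\le\tau^{-2}$. If no threshold $\tau_0$ existed, the theorem would fail at every term of one such sequence, a contradiction. □
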